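# Simultaneous Departures in Opportunistic Spectrum Access: A Regret Lower Bound and an Order-Optimal Trekking Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Darak, Hanawal and Yadav gave a trekking algorithm with an $O(\sqrt T)$ regret bound for secondary users (SUs) that can sense one another and may leave without notice. We determine how small the coefficient of $\sqrt T$ can be. In our setting, $U$ SUs start together, none enters later, and any of them may leave at times fixed in advance. For every fixed channel profile we give an explicit number $v_U$ such that every algorithm has worst-case expected regret at least $(v_U-o(1))\sqrt T$. An algorithm that knows neither the profile nor $U$ meets this bound up to an absolute factor, with a vanishing expected number of collisions. The factor can be made arbitrarily close to one when $U$ is large and the vacancy probabilities are bounded below. As a consequence, allowing SUs to leave together, instead of at well-separated times, can multiply the minimax regret by order $\sqrt{U/\log U}$, and never by more.

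## I. Introduction

In an infrastructure-less cognitive radio network, SUs share the idle slots of licensed channels without a controller. An SU that switches off tells nobody, and the others can discover its absence only by giving up transmissions. Kumar et al. [1] address this with *long sensing*, in which an SU listens for other SUs before it transmits. Their TDN algorithm lets each SU check a better channel periodically, and it is designed to work with no restriction on when SUs leave.

The analysis in [1] charges each departure separately. It therefore does not distinguish SUs that leave one by one from SUs that leave together, as in a power cut. We show that the best possible regret depends on this distinction.

A network faces two risks. One SU may leave a good channel, so SUs on good channels must have been *heard* recently. Almost all SUs may leave, stranding the survivors, so SUs on poor channels must have *listened* recently. When good channels are few, the second precaution is much more expensive than the first.

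We study networks in which all SUs start in slot 1 and departures are fixed before the run. The profile and $U$ are fixed as $T\to\infty$. Our contributions are the following.

1. We prove a lower bound of $v_U\sqrt T-O(T^{1/3})$ for every algorithm, where $v_U$ is given by an explicit recursion (Theorem 1).
2. We give the algorithm TRM (Trekking with Random Monitors), which is within an absolute factor of this bound on every profile. It is within a factor $1+\epsilon$ if the top $U$ vacancy probabilities are at least $\theta$ and $U\ge U_0(\epsilon,\theta)$ (Theorem 2).
3. We show that the largest ratio, over profiles, between the minimax regrets for arbitrary and for well-separated departures is $\Theta(\sqrt{U/\log U})$ (Theorem 3).

Section II reviews earlier work and Section III gives the model. Sections IV and V contain the lower bound and the algorithm. Section VI gives examples, and Section VII concludes.

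## II. Literature Review

Rosenski, Shamir and Szlak [2] obtain regret $\tilde O(\sqrt{xT})$ for $x$ entries and departures by restarting Musical Chairs in epochs. Hanawal and Darak [3] obtain the same order by trekking, and [1], [3] use sensing to remove the epochs. Fan et al. [4] obtain $O(\sqrt{T\log T}+\log T/\Delta^2)$, where $\Delta$ is the smallest gap, with collision feedback and no common clock. These are upper bounds, and they also allow entries. See [5] for a survey. The lower bounds of Xu [6] for open multi-agent systems concern what arriving agents must learn. We know of no published characterization of the cost of silent departures in terms of the channel profile.

Balancing inspection cost against undetected downtime is classical for a single unit [7]–[9], and our timing of checks follows that work. The new difficulty here is that the inspectors can leave too.

We also borrow several tools. Signalling through channel use is central to [10], and random probing is standard in failure detection [11]. Our alarm is the flooding protocol for agreement under crashes [12, Ch. 6]. Rotating SUs through the channels resembles the sequential hopping of [1]. Binary countdown, von Neumann's extraction of fair bits and Pólya's decomposition of convex kernels into triangles are standard.

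## III. Network Model

There are $N$ channels and $T$ slots. Channel $c$ is vacant with probability $\mu_c$, independently across channels and slots, and its state is the same for all SUs. We index the channels so that $1\ge\mu_1>\dots>\mu_N>0$, and put $\mu_{N+1}=0$. The SUs share channel labels, which do not reveal this order.

In each slot an SU selects a channel and one of three modes, and observes whether the channel is vacant.

- *Short:* it transmits if the channel is vacant.
- *Long:* it observes whether an SU in short mode is transmitting there. It transmits if the channel is vacant and it hears none.
- *Silent:* it listens as in long mode but does not transmit.

A transmission succeeds if it is the only one on its channel. Otherwise the transmitters observe a collision. As in [1], long sensing does not reduce the reward of a success.

Initially $U$ SUs are present, with $2\le U\le N$. A *pattern* specifies, before the run, which SUs leave and the slot from which each is absent. SUs get no warning. A pattern is *spread out* if any two departures are at least $S=\lceil T^{2/3}\rceil$ slots apart.

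**Table I: Notation**

| Symbol | Definition |
|---|---|
| $\Delta_r$ | $\mu_r-\mu_{r+1}$ |
| $B_u$ | $\mu_1+\dots+\mu_u$ |
| $\kappa_u$ | $\mu_u/\mu_1$ |
| $G_u$ | $\sum_{r<u}r\Delta_r$ |
| $Q_u$ | $\sum_{r<u}r^2\Delta_r$ |
| $\phi(t)$ | $\sqrt{(T-t)^+}$ |

If $U_t$ SUs are present in slot $t$, the regret is
$$R_T=\sum_{t\le T}B_{U_t}-\mathbb E[\text{number of successes}].$$
The *regret of a slot* is $B_{U_t}$ minus the expected number of successes given the SUs' choices. It is nonnegative. We write $C_T$ for the expected number of collisions.

Asymptotic notation in $T$ may depend on the profile and on fixed parameters, but is uniform over patterns. The symbols $C$ and $\asymp$ refer to absolute constants.

## IV. Lower Bound in Dynamic Network

### A. The Regret Coefficient

Let $1\le m<u$, let $k\ge0$ be an integer, and put $n=u-k$. Define
$$f_u(k)=\frac1u\sum_{r<u}\Delta_r(r-k)^+,\qquad f_{u,m}(k)=\frac{\binom nm}{\binom um}\Big(B_m-\frac mnB_n\Big),$$
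with $f_{u,m}(k)=0$ if $n<m$. These functions will bound the loss that remains after $k$ observations. The first applies when one SU leaves, and the second when only $m$ stay.

Put $\|f\|=f(0)+2\sum_{k\ge1}f(k)$ and
$$a_u=\kappa_u\|f_u\|=\frac{\kappa_uQ_u}{u},\qquad b_u=\kappa_u\max_{1\le m<u}\|f_{u,m}\|.$$
The coefficient is defined by $v_1=0$ and
$$v_u=\max\Big\{\frac{v_{u-1}+\sqrt{v_{u-1}^2+4a_u}}2,\ \sqrt{b_u}\Big\}.\tag{1}$$
Its order is determined by two simpler quantities:
$$A=\sum_{u=2}^Ua_u,\qquad \beta=\max_{u\le U}\kappa_u\,u\,(\mu_1-\mu_u).$$

**Lemma 1.**

(i) The functions $f_u$ and $f_{u,m}$ are convex and nonincreasing, and they vanish for $k\ge u$.

(ii) For every $q<u$,
$$\|f_{u,m}\|\ge\sum_{r\le q}\Delta_r\Big(\frac{2(u+1)\min(r,m)}{m+1}-3r\Big).$$

(iii) The sequence $v_u$ is increasing, $v_u(v_u-v_{u-1})\ge a_u$, and $v_u^2\le2u^2(\mu_1-\mu_u)$. Moreover,
$$(A+\beta)/5\le v_U^2\le2(A+\beta).$$

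**Proof:** For $n\le u$ we have $B_n=n\mu_u+\sum_{r<u}\Delta_r\min(r,n)$. So the coefficient of $\Delta_r$ in $\binom umf_{u,m}(k)$ is
$$\min(r,m)\binom nm-\min(r,n)\binom{n-1}{m-1}=\frac{\min(r,m)}m\,\big(n-\max(r,m)\big)^+\binom{n-1}{m-1}.\tag{2}$$
The right side vanishes for $n\le1$. For $n\ge1$ it is a product of nonnegative, nondecreasing, convex functions of $n$. This proves (i), the claim for $f_u$ being clear.

Sum the left side of (2) over $n\le u$, using
$$\sum_{n\le u}\binom nm=\frac{u+1}{m+1}\binom um,\qquad\sum_{n\le u}\binom{n-1}{m-1}=\binom um.$$
The coefficient of $\Delta_r$ in $f_{u,m}(0)$ is at most $r$, and the terms with $r>q$ are nonnegative. This gives (ii). The same sums give $b_u\le2\kappa_uu(\mu_1-\mu_u)$.

For $m=1$, (2) gives $\|f_{u,1}\|=\sum_{r<u}(u-r)^2\Delta_r/u$. Hence $a_u+b_u\ge\kappa_uu(\mu_1-\mu_u)/2$. Also $a_u\le\kappa_uu(\mu_1-\mu_u)$.

The first entry of (1) is the positive solution of $x(x-v_{u-1})=a_u$. So $v_u>v_{u-1}$, $v_u(v_u-v_{u-1})\ge a_u$, and
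$$v_{u-1}^2+a_u\le v_u^2\le\max(v_{u-1}^2+2a_u,\ b_u).$$
The upper bounds in (iii) follow by induction. Finally, $A\le v_U^2$ and $\beta\le2\max_u(a_u+b_u)\le4v_U^2$. ∎

### B. Analysis of an Arbitrary Algorithm

Fix an algorithm and the departures before slot $t_0$, and suppose that $u\ge2$ SUs remain. The *reference run* is the run in which nobody else leaves. A slot of this run is *clean* if the SUs select channels $1,\dots,u$, one each. An SU has a *contact* in a slot if another SU transmits on its channel.

**Lemma 2.**

(i) In the reference run, a slot that is not clean has regret at least $\Delta_u$. Every slot has regret at least $\kappa_u$ times its expected number of contacts.

(ii) Let $t_0\le\sigma\le t$. At slot $\sigma$, remove either one uniformly chosen SU, in which case put $f=f_u$, or all but $m$ uniformly chosen SUs, in which case put $f=f_{u,m}$. Use the same random bits and channel states as in the reference run. Given a reference run in which $t$ is clean and slots $\sigma,\dots,t-1$ contain $k$ contacts, the expected regret of slot $t$ is at least $f(k)$.

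**Proof:** (i) Any set of at most $u$ channels other than $\{1,\dots,u\}$ has total mean at most $B_u-\Delta_u$. Next, suppose that $p$ SUs would be sole transmitters if their channels were vacant. The regret is at least $B_u-B_p\ge(u-p)\mu_u$. Only the other $u-p$ SUs can have a contact, each with probability at most $\mu_1$.

(ii) Call an SU *heard* if it transmits while another SU is on its channel. In each slot, the number of SUs heard is at most the number of contacts. So at least $u-k$ SUs are not heard in slots $\sigma,\dots,t-1$.

By induction on the slots, removing one of these SUs changes no other SU's observations before $t$. If its reference channel in slot $t$ is $c$, the regret is at least $B_{u-1}-(B_u-\mu_c)=\mu_c-\mu_u$. The average over the removed SU is therefore at least $\frac1u\sum_{c=k+1}^u(\mu_c-\mu_u)=f_u(k)$.

In the second case we may assume $n=u-k\ge m$. Choose $n$ SUs that have no contact in these slots. With probability $\binom nm/\binom um$, all survivors are among them. The survivors then act and observe as in the reference run. Their average throughput in slot $t$ is at most $mB_n/n$, which gives $f_{u,m}(k)$. ∎

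The next lemma shows that bunching the contacts in time cannot help.

**Lemma 3.** Let $f$ have the properties in Lemma 1(i), and let $0\le y_1\le\dots\le y_W\le n$ be integers. Then
$$\sum_{i\le j}f(y_j-y_i)\ge\frac{\|f\|\,W^2}{2(n+u)}.$$

**Proof:** Taking second differences writes $f$ as a nonnegative combination of the functions $(q-k)^+$ with $1\le q\le u$. Such a function has norm $q^2$, so it suffices to treat one of them.

For an interval $I$ of $q$ consecutive integers, let $W_I$ count the indices with $y_i\in I$. Then $\sum_IW_I=qW$, and at most $n+q$ terms are nonzero. By Cauchy–Schwarz,
$$\sum_{i,j}(q-|y_i-y_j|)^+=\sum_IW_I^2\ge\frac{q^2W^2}{n+q}.$$
The terms with $i\le j$ make up at least half of the left side. ∎

**Lemma 4.** Let $f$ be $f_u$ or $f_{u,m}$, let $\alpha=\kappa_u\|f\|$, and fix $d>0$. There are a slot $\sigma\in[t_0,T]$ and a deterministic removal of the corresponding size at $\sigma$ such that the expected regret in slots $[t_0,\sigma+S)$ is at least
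$$\frac\alpha d\big(\phi(t_0)-\phi(\sigma)\big)+d\,\phi(\sigma)-O(T^{1/3}).$$

**Proof:** Put $t_j=t_0+jS$, and consider the windows $[t_j,t_{j+1})$ with $t_{j+1}\le T$. Let $\tau_j=d\phi(t_j)$, so that $\tau_j\ge d\sqrt S$.

In the reference run, let window $j$ have $W_j$ clean slots, $n_j$ contacts and expected regret $\rho_j$. Let $y_t$ count its contacts before slot $t$, and put
$$Y_j=\frac1S\sum_{\substack{t'\le t\\ \text{clean in window }j}}f(y_t-y_{t'}).$$

Take the first window $j^*$ with $\mathbb EY_{j^*}\ge\tau_{j^*}$. By Lemma 2(ii) and averaging, some slot $\sigma$ in it and some removal cause expected regret at least $\tau_{j^*}\ge d\phi(\sigma)$ in $[\sigma,\sigma+S)$. If there is no such window, let $j^*$ be the number of windows and put $\sigma=t_{j^*}$. Then $d\phi(\sigma)=O(T^{1/3})$, and any removal will do.

Now let $j<j^*$. Lemma 3 and the AM–GM inequality give
$$n_j+u+\frac{\|f\|S}{2\tau_j^2}\,Y_j\ge\frac{\|f\|W_j}{\tau_j}.$$
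We have $\mathbb EY_j<\tau_j$. By Lemma 2(i), $\mathbb En_j\le\rho_j/\kappa_u$ and $\mathbb EW_j\ge S-\rho_j/\Delta_u$. Taking expectations yields
$$\rho_j\big(1+O(S^{-1/2})\big)\ge\frac{\alpha S}{2\tau_j}-u\ge\frac\alpha d\big(\phi(t_j-S)-\phi(t_j)\big)-u.$$
Sum over the $O(T^{1/3})$ windows before $j^*$, and use $|\phi(t)-\phi(t')|\le\sqrt{|t-t'|}$. ∎

**Theorem 1.** For every profile and every algorithm, some pattern gives
$$R_T\ge v_U\sqrt T-O(T^{1/3}),$$
and some spread-out pattern gives $R_T\ge\sqrt{AT}-O(T^{1/3})$. This holds even if the SUs know $\mu$ and $U$, have identities and share random bits.

**Proof:** We show by induction on $u$ that, if $u$ SUs remain at $t_0$, some continuation of the pattern has expected regret at least $v_u\phi(t_0)-O(T^{1/3})$ from $t_0$ on. This is trivial if $u=1$ or $t_0>T$.

If $v_u=\sqrt{b_u}$, apply Lemma 4 with the maximizing $f_{u,m}$ and $d=v_u$.

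Otherwise apply it with $f_u$ and $d=v_u-v_{u-1}$, so that $\alpha/d=v_u$. The induction hypothesis, used from slot $\sigma+S$, adds $v_{u-1}\phi(\sigma)-O(T^{1/3})$. The terms in $\phi(\sigma)$ cancel.

Using only single removals gives a spread-out pattern. Its coefficient obeys (1) without the entry $\sqrt{b_u}$, so its square is at least $A$. ∎

## V. Trekking with Random Monitors

### A. TRM Algorithm

TRM moves an SU to the best channel when it is checked, and then lets it descend. Each SU also serves as the monitor of one randomly assigned SU, so that listening is spread evenly. A sparse stream of random checks covers the cases in which the monitor has left too.

A *block* consists of $\ell=\lceil\ln^2T\rceil$ slots. Put $K=\lceil T^{1/4}\rceil$. After Step 1 below, channels are indexed by their estimated order and all constants are computed from the estimates.

A *vote* takes $K$ blocks on channel 1. An SU voting 1 uses short mode in one privately and uniformly chosen block. At all other times the SUs are silent. Each SU thus learns the OR of the votes.

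> **Algorithm 1: TRM.** Input: $N$, $T$ and $\eta\in(0,1]$.
>
> 1. *Channel characterization.* All SUs silently sense each channel in turn for $K$ slots, which gives them identical estimates. They repeat the sweep and extract common fair bits from it by von Neumann's method.
> 2. *Numbering.* Each SU draws a private identifier of $\lceil3\log_2T\rceil$ bits. There are $N$ elections. In election $i$, the unnumbered SUs vote their bits in order, and an SU withdraws if it votes 0 and the OR is 1. An SU that remains takes number $i$.
> 3. *Roll call.* For $i=1,\dots,N$, SU $i$ uses short mode on channel 1 for one block while the others listen silently. The numbers heard form the *list*.
> 4. Run Subroutine 1, then return to Step 3.

Let $U'$ be the size of the first list. For a list of size $u$, the *pace* is $w_u=v_u+\eta v_{U'}$.

> **Subroutine 1: Stage with $u$ listed SUs.** If $u=1$, stay on channel 1. Otherwise use fresh common bits to draw, independently:
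>
> - a uniform assignment of the SUs to positions $1,\dots,u$;
> - a uniform permutation $\pi$ of the SUs, where $\pi(x)$ is the *monitor* of $x$;
> - a uniform offset $\omega\in\{0,1/T,\dots,1-1/T\}$;
> - a cyclic table of $\ell$ independent entries, each a uniform ordered pair of distinct SUs with probability $\eta$, and empty otherwise.
>
> The SU in position $p$ normally uses channel $p$ in long mode. Until slot $T-T^{1/3}$, a *tick* occurs whenever $\phi(t)$ passes a point of $(\kappa_u/w_u)(\omega+\mathbb Z)$. At each tick:
>
> 1. Every SU moves from position $p$ to $p+1$, except that the SU $x$ in position $u$ moves to position 1. We say that $x$ is *called*.
> 2. The monitor $\pi(x)$ checks $x$, unless $\pi(x)=x$.
> 3. If the next table entry is a pair, its first SU checks its second.
> 4. The alarm protocol runs. If the SUs are alarmed, the stage ends.

A *check* of $x$ by $y$ takes one block. For this block, a fixed rule reassigns channels $1,\dots,u$ so that $x$ has channel 1 and $y$ has channel $u$. SU $x$ uses short mode. SU $y$ listens silently on channel 1 up to and including its first vacant slot, and then goes to channel $u$. It becomes *alarmed* if it heard nobody.

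The *alarm protocol* has $N$ rounds. Each round has one block for every pair consisting of a number and a channel. An alarmed SU uses short mode on the indicated channel in its own blocks and is otherwise silent. The other SUs stay on their own channels in long mode, and become alarmed if they hear anyone. The protocol costs nothing when nobody is alarmed.

### B. Analysis of TRM Algorithm

We may assume that some SU never leaves, since keeping the last one cannot decrease the regret. We ignore the last $T^{1/3}$ slots and the departures in them, at a cost of $O(T^{1/3})$. An SU that is on the first list but has already left is treated as leaving at the start of the first stage.

Consider the *ideal process*, in which the work at a tick and the roll call take no time and never fail. Its table entries are all independent. After the last real tick we append ticks separated by no slots, so that every stage containing a departure ends.

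Let stage $j$ have $u_j$ listed SUs and first departure at slot $\sigma_j$. Put $\sigma_0=0$, and put $\sigma_j=T$ for the final stage, which has no departure. A *step* is the interval leading up to a tick from the previous tick or from the start of the stage. The *loss* of a step is the largest regret of a slot in it. Let $\Lambda_j$ be the total loss of stage $j$.

**Lemma 5.** For any positive paces that depend continuously on the profile, $C_T=o(1)$ and
$$R_T\le\mathbb E\sum_j\Big[(1+\eta)w_{u_j}\big(\phi(\sigma_{j-1})-\phi(\sigma_j)\big)+\frac{2\kappa_{u_j}}{w_{u_j}}\,\phi(\sigma_j)\Lambda_j\Big]+o(\sqrt T).\tag{3}$$

**Proof:** By Hoeffding's inequality and union bounds, the following hold outside an event of probability $O(T^{-2})$:

- every channel is vacant at least once in any $\ell$ consecutive slots;
- the estimates are within $T^{-1/10}$ of the truth;
- the common bits suffice for all draws, which need polylogarithmically many;
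- the identifiers are distinct;
- every table contains every ordered pair.

The exceptional event contributes $o(1)$ to $R_T$ and $C_T$, so assume these properties.

*Correctness.* An election has at most one winner. If it has contenders, then one wins or one leaves. So every SU still present after $N$ elections has its own number.

Among the $N$ rounds of an alarm protocol, some round has no departure. After that round either all present SUs are alarmed or none is, and this persists. They also hear the same roll call. Each alarm removes a departed SU from the list, so there are at most $U$ stages.

A collision can occur only when two voters choose the same block. Hence $C_T=O(K^{-1}\log^3T)+o(1)=o(1)$.

*Comparison with the ideal process.* Steps 1 and 2 of Algorithm 1 take $o(\sqrt T)$ slots. Consecutive ticks of a stage are between $\Omega(T^{1/6})$ and $O(\sqrt T)$ slots apart. The work at a tick, including a roll call, takes $F=O(\ell)$ slots.

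The table contains the check of each departed SU by the SU that never leaves. So a stage ends within $\ell$ ticks of its first departure, and no table entry is used twice in that time. The slot regrets therefore always sum to $O(\ell\sqrt T)$.

Because the offsets are random, the probability that a tick lies within $F$ slots of a departure, or of the start of its stage, is $O(\ell T^{-1/6})$. This event contributes $o(\sqrt T)$. Outside it, the real and ideal processes can be coupled to have the same stages.

*Costs.* Before $\sigma_j$, only checks cause regret. A check loses $\mu_{u_j}$ per slot for at most $1/\mu_1$ slots on average, so it costs at most $\kappa_{u_j}$. There are at most $1+\eta$ checks per tick on average. Counting ticks gives the first term of (3).

After $\sigma_j$, each step lasts at most $2(\kappa_{u_j}/w_{u_j})\phi(\sigma_j)+1$ slots. This gives the second term, and the work at these ticks costs $O(\ell F)$. Estimation changes both terms by a factor $1+o(1)$. ∎

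We now study one stage of the ideal process that contains a departure. Condition on the history before it and on $\omega$. This fixes $u$ and the timing of the departures relative to the ticks.

Number the ticks from the first one after the first departure. At tick $i$, let $s_i$ listed SUs be absent and $m_i=u-s_i$ be present. These numbers are deterministic. Let $i^*$ be the last tick of the stage, and write $s=s_{i^*}$ and $m=m_{i^*}$.

Fix $\delta\in(0,1/2]$ and put $u'=u-\lfloor\delta u\rfloor$. Tick $i$ is *early* if $s_i\le\delta u$, and *late* otherwise. A tick is *fresh* if the SU called is absent and is being called for the first time since it left. A fresh tick is a *miss* if the monitor is absent too.

Suppose $n$ SUs are present, of which $n_r$ occupy positions $1,\dots,r$. The regret of the slot is
$$\sum_{r<u}\Delta_r\big(\min(r,n)-n_r\big).\tag{4}$$
The $r$th bracket is at most $\min(r,n)$, and also at most $n-n_r\le u-r$. Put
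$$D=\mu_1-\mu_U,\qquad\Gamma=\sum_{r<U}\min(r,U-r)\Delta_r\ge D.$$
Then (4) is at most each of $G_u$, $\Gamma$ and $nD$.

**Lemma 6.**

(i) For deterministic numbers $x_i\ge0$,
$$\mathbb E\sum_{i\le i^*}x_i\le\mathbb E\Big[\frac{u^2}{\eta ms}\,x_{i^*}\Big].$$

(ii) The expected number of misses in a deterministic set $I$ of ticks is at most $\mathbb E[(s/m)\mathbf 1\{i^*\in I\}]$.

(iii) The expected loss of the steps ending at early ticks is at most
$$\mathbb E\Big[\sum_{k=\max(m,u')+1}^u\frac{Q_k+G_k}{2k}+\frac{4sG_u}{\eta u}\,\mathbf 1\{s\le\delta u\}\Big].$$

**Proof:** (i) Whatever has happened before, the table entry ends the stage at tick $i$ with probability at least $p_i=\eta m_is_i/(u(u-1))$. So $\Pr(i^*\ge i)\le\Pr(i^*=i)/p_i$. Multiply by $x_i$ and sum.

(ii) Condition on the positions, and reveal $\pi(x)$ only at the fresh tick that calls $x$. While the stage runs, all revealed monitors are absent. If $n$ monitors are unrevealed, the next one is present with probability $m_i/n$, and in that case the stage ends. A miss has probability $(n-m_i)/n$, which is at most $s_i/m_i$ times as large. Sum over $I$.

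(iii) Let the $j$th SU to leave have position $p(j)$, which continues to rotate. The regret of a slot equals $\sum_j(\mu_{p(j)}-\mu_{u-j+1})$, summed over the absent SUs. For $j\le\delta u$, put $k=u-j+1$, and charge this SU $(\mu_p-\mu_k)^+$ for each step ending at an early tick in which it is absent in position $p$.

Whether the stage is still running when it leaves is determined by $\pi$, the table and the positions of the earlier leavers. Given these, its position is uniform over $k$ possibilities. Its expected charge until it is next called is therefore at most
$$\frac1k\sum_{p=1}^u\sum_{q=p}^u(\mu_q-\mu_k)^+=\frac1k\sum_{r<k}\frac{r(r+1)}2\Delta_r=\frac{Q_k+G_k}{2k}.$$

It is charged again only if that call is an early miss. Each further cycle of $u$ steps costs at most $G_u$. Since $p_i\ge\eta/u$, the stage survives a cycle with probability at most $e^{-\eta}$. The expected number of further cycles is thus at most $1/(1-e^{-\eta})\le2/\eta$. Apply (ii) to the early ticks, at which $s/m\le2s/u$. ∎

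The next lemma gives the sharp constant when few SUs survive.

**Lemma 7.** Fix an integer $m_0\ge1$. Let $i_0$ be the first late tick with $m_i\le m_0$, if there is one, and let $\nu$ be the number of misses before it. Put
$$\chi=\max_{1\le n<u'}\frac1{n+1}\sum_{r\le u/2}\Delta_r\min(r,n).$$
The expected loss of the steps after tick $i_0$ is at most
$$\mathbb E\Big[\mathbf 1\{i^*\ge i_0\}\Big((u+1)\chi+\frac{3(m_0+\nu)\Gamma}{\eta\delta}\Big)\Big].$$

**Proof:** Reveal monitors as in Lemma 6(ii), and condition on everything revealed on reaching $i_0$. Let $Z$ be the set of SUs present at that tick. Consider first the steps following ticks $i_0,\dots,i_0+u-1$. These ticks call each SU once.

Each member of $Z$ spends $u-r$ of these steps in positions greater than $r$. So the terms of (4) with $r>u/2$ contribute at most $m_0\Gamma$ in total. At most $m_0+\nu$ of the ticks are not fresh, and the step following each has loss at most $\Gamma$.

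After a fresh tick $i$, the terms with $r\le u/2$ contribute at most $\chi(m_i+1)$. Define a potential equal to $n+1$ while the stage runs with $n$ unrevealed monitors, and equal to $0$ afterwards. It never increases. At a fresh tick its expected drop is at least
$$(n+1)-(1-m_i/n)\,n=m_i+1.$$
Hence these contributions have expected sum at most $(u+1)\chi$.

The stage survives these $u$ ticks only if the SU that never leaves monitors a member of $Z$. This has probability $|Z|/(u-\nu)\le(m_0+\nu)/u$. Given survival, the argument of Lemma 6(i) with $x_i=Dm_i$ bounds the expected remaining loss by $uD/(\eta\delta)$. Add the bounds and use $D\le\Gamma$. ∎

**Theorem 2.** Let $\gamma=\limsup_{T\to\infty}\sup R_T/\sqrt T$ for TRM with parameter $\eta$, where the supremum is over all patterns.

(a) For every profile and every $U$, we have $\gamma\le Cv_U/\eta^2$ and $C_T=o(1)$.

(b) For every $\theta>0$ there is $U_0=U_0(\eta,\theta)$ such that $\gamma\le(1+4\eta)v_U$ whenever $U\ge U_0$ and $\mu_U\ge\theta$.

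Part (a) with $\eta=1$ matches Theorem 1 up to an absolute factor. Part (b) shows that (1) gives the sharp coefficient for large networks, under the lower bound on vacancy probabilities that [1] also assumes.

**Proof:** Assume first that $U'=U$. Since $u_j$ and $\sigma_j$ are determined when stage $j$ begins, Lemmas 6 and 7 can be inserted in (3). We then bound the resulting sums along any sequence of stages $u\to m$, in which the final $m$ of one stage is the $u$ of the next.

*(a)* Take $\delta=1/2$. Since $r\min(s,u-r)\ge s$ for $r<u$, and $\kappa_k\ge\kappa_u$ for $k\le u$,
$$\frac{\kappa_usG_u}u\le\frac{\kappa_u}u\sum_{r<u}r^2\min(s,u-r)\Delta_r\le\sum_{k=m+1}^ua_k.\tag{5}$$
By Lemma 6(iii), (5) and $G_k\le Q_k$, the steps ending at early ticks contribute at most $(1+4/\eta)A$ to $\mathbb E\sum_j\kappa_{u_j}\Lambda_j$.

The step ending at the first late tick has loss at most $G_u$, and occurs only if $s>u/2$. By (5), these steps contribute at most $2A$.

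For the remaining steps, use Lemma 6(i) with $x_i=\sum_{r<u}\Delta_r\min(r,m_i)$ at late ticks and $x_i=0$ otherwise. The bound for a stage is
$$\frac{2\kappa_uu}\eta\sum_{r<u}\Delta_r\min(r/m,1)\,\mathbf 1\{m<u/2\}.$$
Fix $r$. Along the stages with $u>r$ and $m<u/2$, the values of $m$ at least halve, and at most one of them is $\le r$. So the factors $\min(r/m,1)$ sum to at most 3. The total is at most $(6/\eta)\sum_r\Delta_rz_r$, where $z_r=\max_{r<u\le U}\kappa_uu$.

Let $\bar u$ be the largest $u\le U$ with $\kappa_u\ge1/2$. For $u>\bar u$ we have $\kappa_uu\le2\beta/\mu_1$. Thus $z_r\le2\beta/\mu_1+\bar u\,\mathbf 1\{r<\bar u\}$, and
$$\sum_r\Delta_rz_r\le2\beta+\bar u(\mu_1-\mu_{\bar u})\le4\beta.$$

Altogether $\mathbb E\sum_j\kappa_{u_j}\Lambda_j\le C(A+\beta)/\eta$. Insert this in (3), and use $\eta v_U\le w_u\le2v_U$ and Lemma 1(iii).

*(b)* In this part, asymptotic notation refers to $U\to\infty$ and depends only on $\eta$ and $\theta$. Put
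$$\delta=(\ln U)^{-1/8},\qquad m_0=\lceil\delta\sqrt U\rceil,\qquad H_r=\sum_{k=r+1}^U\frac1k,$$
and take $U$ large enough that $\delta<1/2$.

Since $\kappa_u\ge\theta$, Lemma 1(iii) gives
$$\sum_{r<U}\Delta_r(U+r^2H_r)\le(A+\beta)/\theta\le5v_U^2/\theta.$$
For $r\le U^{3/4}$ we have $U+r^2H_r\ge2r\sqrt{UH_r}=\Omega(r\sqrt{U\ln U})$. For larger $r$ we have $r^2H_r\ge r^2(U-r)/U\ge U^{3/4}\min(r,U-r)/2$. Therefore
$$UD=O(v_U^2),\qquad\Gamma\sqrt U=O(\delta^4v_U^2),\qquad v_{m_0}\le m_0\sqrt{2D}=O(\delta v_U).\tag{6}$$

*Main terms.* By Lemma 1(iii), the $Q_k$ terms of Lemma 6(iii) satisfy
$$\frac{2\kappa_u}{w_u}\sum_{k=\max(m,u')+1}^u\frac{Q_k}{2k}\le\sum_{k=\max(m,u')+1}^u\frac{a_k}{v_k}\le v_u-v_{\max(m,u')}.$$

We apply Lemma 7 only in stages with $u>m_0$. At most one such stage reaches its tick $i_0$, because it then ends with $m\le m_0$. In that stage $m<u'$. Lemma 1(ii), applied to $u'$ with $q=\lfloor u/2\rfloor$, and the bound $\chi\le D$ give
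$$2\kappa_u(u+1)\chi\le b_{u'}+2\delta UD+3\Gamma.$$
Moreover, $b_{u'}/w_u\le v_{u'}\le v_{u'}-v_m+v_{m_0}$.

So, after multiplication by $2\kappa_u/w_u$, the main terms of each stage are at most $v_u-v_m=w_u-w_m$. The only exception is an excess in one stage, which is $O(\delta v_U)$ by (6).

*Other terms.* We bound their expected total over all stages. We use $\sum_rr\Delta_rH_r\le\Gamma\ln U$, and the fact that the values of $s$ sum to less than $U$.

1. The terms $G_k/(2k)$ total at most $\Gamma\ln U$.
2. Among stages with $u>r$ and $s\le\delta u$, the ratios $s/u$ sum to at most $H_r+\delta$, because at most one of these stages has $m<r$. So the last term of Lemma 6(iii) totals at most $4(\Gamma\ln U+\delta UD)/\eta$.
3. At most $(\ln U)/\delta$ stages reach a late tick. The steps ending at their first late ticks total at most $(\Gamma\ln U)/\delta$.
4. For the steps following late ticks with $m_i>m_0$, use Lemma 6(i) with $x_i=\Gamma$ at those ticks. Since $u<s/\delta$ there, the total is at most $\Gamma U/(\eta\delta^2m_0)$.
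5. For the steps following late ticks in stages with $u\le m_0$, use $x_i=Dm_i$ at those ticks. The total is at most $Dm_0/(\eta\delta^2)$.
6. In stages with $u>m_0$, every tick before $i_0$ has $m_i\ge m_0/2$. By Lemma 6(ii), the values of $\nu$ have expected sum at most $2U/m_0$. So the last term of Lemma 7 totals at most $3(m_0+2U/m_0)\Gamma/(\eta\delta)$.

These six bounds sum to $O(\Gamma\sqrt U/\delta^3+\delta UD)$, which is $O(\delta v_U^2)$ by (6). Their multiplier in (3) is at most $2\sqrt T/(\eta v_U)$.

The remaining part of (3) telescopes:
$$\sum_j(1+\eta)w_{u_j}\big(\phi(\sigma_{j-1})-\phi(\sigma_j)\big)+\sum_j(w_{u_j}-w_{u_{j+1}})\phi(\sigma_j)\le(1+\eta)w_U\sqrt T.$$
Hence $\gamma\le\big((1+\eta)^2+O(\delta)\big)v_U$. This is at most $(1+4\eta)v_U$ once $U\ge U_1(\eta,\theta)$.

Finally, if $U'<U$, apply the above with $U'$ in place of $U$. Since $v_{U'}\le v_U$, this settles (a), and also (b) when $U'\ge U_1$. If $U'<U_1$, part (a) bounds the coefficient by $CU_1\sqrt{2D}/\eta^2$. By (6), this is less than $v_U$ for large $U$. ∎

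**Remark 1.** The error in part (b) decays only as a power of $\log U$, so the $U_0$ given by this proof is very large. Theorem 1 and part (a) hold for every $U\ge2$.

## VI. Examples and Analysis

Let $R_T^{\rm all}$ be the minimax regret over all patterns, and let $R_T^{\rm sp}$ be the minimax regret over spread-out patterns. In both cases any number of the $U$ SUs may leave.

**Theorem 3.** For every profile, every $U\ge2$ and all sufficiently large $T$,
$$R_T^{\rm all}\asymp\sqrt{(A+\beta)T},\qquad R_T^{\rm sp}\asymp\sqrt{AT}.$$
The ratio $R_T^{\rm all}/R_T^{\rm sp}$ is at most $C\sqrt{U/\ln U}$. For every $U$, some profile with all $\mu_c\ge1/2$ attains this order.

**Proof:** The first relation and the lower bound in the second follow from Theorems 1 and 2 and Lemma 1(iii).

For spread-out patterns, run TRM with $\eta=1$ and the constant pace $w_u=\sqrt A$, computed for the first list. Take $\delta=1/2$. With probability $1-o(1)$, no stage contains two departures, so every tick is early. The proof of Theorem 2(a) then gives $\mathbb E\sum_j\kappa_{u_j}\Lambda_j\le5A+o(1)$. By (3), $R_T\le12\sqrt{AT}+o(\sqrt T)$.

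For $r<u$, we have $(r^2-1)/(r+1)\ge\sum_{k=2}^r1/k$, and hence
$$r^2\sum_{k=r+1}^u\frac1k\ge\sum_{k=2}^u\frac1k\ge\frac{\ln u}2.$$
So $A\ge\kappa_u(\mu_1-\mu_u)(\ln u)/2$ for every $u\le U$. This gives $\beta\le CAU/\ln U$.

For the example, let $\mu_1=1$ and let the other means decrease to $1/2$ while remaining distinct. Then $A\to\frac14\sum_{u=2}^U1/u$ and $\beta\to U/4$. A profile close enough to this limit has a ratio of the stated order. ∎

Table II evaluates Theorem 3 on three families. Here "near" means sufficiently close for the given $U$.

**Table II: Order of the minimax regret divided by $\sqrt T$**

| Top $U$ channels | Spread-out departures | Arbitrary departures |
|---|---|---|
| One at $1$, the rest near $1/2$ | $\sqrt{\log U}$ | $\sqrt U$ |
| $g\le U/2$ near $1$, the rest near $1/2$ | $g\sqrt{\log(U/g)}$ | $g\sqrt{\log(U/g)}+\sqrt U$ |
| Equally spaced from $1$ to $1/2$ | $U$ | $U$ |

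**Remark 2.** For equally spaced channels, $\kappa_uu(\mu_1-\mu_u)\le4a_u$, so $\beta\le4A$. The profiles in the experiments of [1] are equally spaced, and on such profiles simultaneous departures cost only a constant factor. In the second row of Table II, they dominate once $g$ is well below $\sqrt{U/\log U}$.

**Remark 3.** With no entries and $U-1$ departures, the leading terms of the high-probability bound stated for TDN [1, Theorem 3] are $UM_NT/T_{TL}+(U-1)T_{TL}$. Here $T_{TL}$ is the locking period and $M_N\ge N-1$ is the longest observation time. The best $T_{TL}$ gives the coefficient $2\sqrt{U(U-1)M_N}$. Since $v_U\le\sqrt2\,U$, TRM improves on this by a factor of order at least $\sqrt N$ on every profile, and at least $\sqrt{UN}$ in the first row of Table II. By Theorem 1, only an absolute factor remains to be gained in expected regret.

## VII. Conclusions and Future Works

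For networks whose SUs start together and leave at times fixed in advance, we determined the coefficient of $\sqrt T$ in the minimax regret up to an absolute factor on every profile. The coefficient is asymptotically exact for large networks with vacancy probabilities bounded below. It contains a term for stranded survivors that does not appear when departures are spread out.

The exact coefficient for a fixed small $U$ remains open. Our lower bound also applies when SUs may enter, or may leave in response to the run, but our upper bound does not cover those cases.

## References

[1] R. Kumar, S. J. Darak, M. K. Hanawal and A. Yadav, "Distributed learning algorithms for opportunistic spectrum access in infrastructure-less networks," arXiv:1810.02989, 2018.

[2] J. Rosenski, O. Shamir and L. Szlak, "Multi-player bandits – a musical chairs approach," *ICML*, 2016.

[3] M. K. Hanawal and S. J. Darak, "Multi-player bandits: A trekking approach," arXiv:1809.06040, 2018.

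[4] J. Fan, C. Zhao, S. Li and S. Wang, "Decentralized asynchronous multi-player bandits," arXiv:2509.25824, 2025.

[5] E. Boursier and V. Perchet, "A survey on multi-player bandits," *J. Mach. Learn. Res.*, vol. 25, no. 137, 2024.

[6] M. Xu, "Bandit learning in general open multi-agent systems," arXiv:2605.06202, 2026.

[7] C. Derman, "On minimax surveillance schedules," *Naval Res. Logist. Quart.*, vol. 8, 1961.

[8] J. B. Keller, "Optimum checking schedules for systems subject to random failure," *Management Sci.*, vol. 21, no. 3, 1974.

[9] H. Diamond, "Minimax policies for unobservable inspections," *Math. Oper. Res.*, vol. 7, no. 1, 1982.

[10] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[11] I. Gupta, T. D. Chandra and G. S. Goldszmidt, "On scalable and efficient distributed failure detectors," *PODC*, 2001.

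[12] N. A. Lynch, *Distributed Algorithms*. Morgan Kaufmann, 1996.
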